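# FINITE REDUCTION AND GLOBAL OPTIMIZATION FOR MATHEMATICAL PROGRAMMING WITH SMOOTH SET FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study set functions on a separable atomless probability space which are restrictions of functionals of $C^s$ norm at most one on the ball of radius 2 in $L_1$, where $s>1$. Put $\theta=\min(s-1,s/2)$. Every such set function is uniformly within $O((\log k)^{-\theta})$ of a function of $k$ integrals.

A program with such an objective and $m$ such constraints, posed on a mesh of equal cells, can be solved globally up to a tolerance $O(\varepsilon)$ in the objective and the constraints. The method is randomized, returns the set as a membership rule, and uses $(m+1)^{O(1)}\exp O(\varepsilon^{-1/\theta})$ values of the functionals, however many cells there are. No convexity is assumed, and $\theta$ is best possible in both results. If the functionals may be evaluated only at sets, the worst-case cost is exponential in the number of cells.

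## 1. Introduction

Consider an atomless probability space $(X,\mathscr A,\mu)$ with $L_1=L_1(\mu)$ separable, and real functions $F,G_1,\dots,G_m$ on $\mathscr A$. Our subject is the global solution of

$$\text{Min } F(\Omega)\quad\text{subject to } G_i(\Omega)\le 0,\quad i=1,\dots,m. \tag{1}$$

Morris [16] found first order conditions for (1), and Chou, Hsia and Lee [7] introduced a second derivative and second order conditions. It is noted in [7] that a Fréchet differentiable functional $f$ on $L_1$ yields a differentiable set function $F(\Omega)=f(\chi_\Omega)$. The nonlinear example given there is

$$F(\Omega)=h\Big(\int_\Omega v_1\,d\mu,\dots,\int_\Omega v_k\,d\mu\Big). \tag{2}$$

If all the data have this form, Lyapunov's theorem turns (1) into a program over a compact convex set in Euclidean space. For general nonconvex data, later optimality conditions [8] and descent methods [12] give local information. Two questions remain. How far can a smooth set function be from the form (2)? Can (1) be solved globally at a cost which stays bounded as $X$ is divided more finely?

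We answer both for data which come from functionals of bounded $C^s$ norm on a ball of $L_1$ (Definition 1). Let $s>1$ and

$$\theta=\min(s-1,\ s/2).$$

Section 2 shows that the worst-case error of the best model (2) has exact order $(\log k)^{-\theta}$. There is no such approximation for $s=1$, for functionals smooth only on $L_p$ with $p>1$, or for set functions which are merely twice differentiable in the sense of [7].

Section 3 treats (1) on a mesh. For fixed $m$, a randomized method finds a global solution, to tolerance $O(\varepsilon)$ and in the form of a membership rule, with $\exp O(\varepsilon^{-1/\theta})$ evaluations on any mesh. On fine meshes the exponent cannot be improved. The method evaluates the functionals at densities concentrated on a few cells. Evaluations confined to $0\le u\le1$ are exponentially weaker.

The closest results known to us concern polynomials of fixed degree: the decomposition of Frieze and Kannan [10] and the approximation schemes for dense problems in [1], [2], [10], [11]. Here smoothness takes the place of bounded degree. For smooth point functions, the classical bounds for global minimization grow exponentially with the dimension [17]. Qualitative weak continuity theorems for smooth functions on $c_0$ and on $\mathcal L_\infty$-spaces are in [13] and [6].

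Our proofs use extrapolated Bernstein operators, which go back to Butzer [4]. Expansions of such operators on spaces of measures, with remainders of integer order, were obtained and extrapolated by Chassagneux, Szpruch and Tse [5]. Lemma 2 supplies the remainder needed for every real $s>1$.

## 2. Finite reduction of smooth set functions

We write $\|\cdot\|$ for the norm of $L_1$ and of multilinear forms on it. Put $\langle v,u\rangle=\int vu$, $\rho(\Omega,\Omega')=\mu(\Omega\Delta\Omega')$, and

$$U=\{u\in L_1:\|u\|<2\},\qquad I=\{u\in L_1:0\le u\le1\}.$$

Fix $s=r+\alpha$, with $r\ge1$ an integer and $0<\alpha\le1$. The letters $c,C$ denote positive constants depending only on $s$.

**DEFINITION 1.** *The class $\mathscr F_s$ consists of the $r$ times Fréchet differentiable functionals $f:U\to R$ such that, for $u,v\in U$,*

$$\|D^jf(u)\|\le1\quad(0\le j\le r),\qquad \|D^rf(u)-D^rf(v)\|\le\|u-v\|^\alpha .$$

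Up to a constant factor, this class contains the integral polynomials with bounded kernels. It likewise contains $h(Su)$ whenever $S$ is a bounded operator from $L_1$ to a Banach space and the first $r+1$ derivatives of $h$ are bounded on bounded sets. Quadratic energies with unbounded symmetric kernels are not included.

**DEFINITION 2.** *A mesh $P$ is a partition of $X$ into $n$ cells of measure $1/n$, and $\mathscr A_P$ is the family of unions of cells. For $x$ in the cell $A$ put $e_P(x)=n\chi_A$. For $u\in L_1$, the function obtained by averaging $u$ over each cell is denoted by $u_P$.*

The measure algebra of $\mu$ is isomorphic to that of $[0,1]$. Hence there is a sequence of meshes, called dyadic, along which $u_P\to u$ for every $u\in L_1$. We shall use three classical facts.

**(L)** (Lyapunov.) If $v_1,\dots,v_k\in L_1$ and $u\in I$, some $\Omega\in\mathscr A$ satisfies $\langle v_j,\chi_\Omega\rangle=\langle v_j,u\rangle$ for all $j$.

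**(H)** [14] The average of $Q$ independent random variables with values in $[-1,1]$ exceeds its mean by $t>0$ or more with probability at most $e^{-Qt^2/2}$.

**(S)** [9, Chapter 4] As $w$ runs through a subspace of $R^M$ of dimension at most $k\le M$, the number of sets $\{i:w_i>0\}$ is at most $\sum_{j\le k}\binom Mj\le(eM/k)^k$.

**LEMMA 1.** *Let $s>2$ and $0<t\le1/4$. Let $g$ be $r$ times differentiable on the open unit ball of $L_1$, with $\|D^rg(x)-D^rg(y)\|\le\|x-y\|^\alpha$. If $|g(y)|\le H$ for $\|y\|\le t$, then*

$$\|D^2g(x)\|\le Ct^{-2}(H+t^s)\qquad\text{for }\|x\|\le2t .$$

PROOF. For $\|y\|\le1$, Taylor's formula shows that the polynomial

$$\lambda\mapsto\sum_{j\le r}\frac{(\lambda t)^j}{j!}D^jg(0)(y,\dots,y)$$

is bounded by $H+t^s$ on $[-1,1]$. Its coefficients are therefore bounded by $C(H+t^s)$. By polarization, $\|D^jg(0)\|\le Ct^{-j}(H+t^s)$ for $j\le r$. Now apply Taylor's formula to $D^2g$ at $0$. Its remainder is at most $(2t)^{s-2}$. *Q.E.D.*

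In $L_1$ a sample mean of $M$ terms may lie at distance of order one from its expectation. The next lemma shows that, for $s\ge2$, the expected Taylor remainder nevertheless behaves as if this distance were $M^{-1/2}$.

**LEMMA 2.** *Let $f\in\mathscr F_s$. Let $\xi_1,\xi_2,\dots$ be independent, identically distributed, finitely valued random elements of $L_1$, with $\|\xi_i\|\le1$ and mean $u$. There is a polynomial $\pi$ of degree at most $r-1$, with $\pi(0)=f(u)$, such that*

$$\Big|Ef\Big(\frac1M\sum_{i\le M}\xi_i\Big)-\pi(1/M)\Big|\le CM^{-\theta}\qquad\text{for all }M\ge16 .$$

PROOF. Put $\eta_i=(\xi_i-u)/M$ and $W_j=\eta_1+\dots+\eta_j$, with $W_0=0$. Then $E\eta_i=0$, $\|\eta_i\|\le2/M$, and $\|u+W_j\|\le1$ for $j\le M$. Let

$$\tau(w)=\sum_{l\le r}\frac1{l!}D^lf(u)(w,\dots,w).$$

For $l\ge1$, expand $E\,D^lf(u)(W_M,\dots,W_M)$ by multilinearity, and group the terms according to which indices coincide. A pattern with $b$ distinct indices contributes $M(M-1)\cdots(M-b+1)M^{-l}$ times a number independent of $M$. This number vanishes if some index occurs only once, so we may assume $1\le b\le l/2$. Only the powers $M^{-1},\dots,M^{-(l-1)}$ then occur. Thus $E\tau(W_M)=\pi(1/M)$ for a polynomial $\pi$ of degree at most $r-1$ with $\pi(0)=f(u)$.

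For $\|x\|<1$ define

$$g_j(x)=E\big[f(u+W_j+x)-\tau(W_j+x)\big].$$

We must bound $g_M(0)$. Since $D^r\tau$ is constant, each $D^rg_j$ is $\alpha$-Hölder with constant one. By independence,

$$g_{j+1}(x)-g_j(x)=E\big[g_j(x+\eta_{j+1})-g_j(x)-Dg_j(x)\eta_{j+1}\big],\qquad\|x\|\le1/4. \tag{3}$$

If $s\le2$, the right side is at most $(2/M)^s$ in absolute value. As $g_0(0)=0$, we get $|g_M(0)|\le4M^{1-s}$.

If $s>2$, put $t=M^{-1/2}$ and $H_j=\sup_{\|x\|\le t}|g_j(x)|$. Then $H_0\le t^s$ and $2/M\le t\le1/4$. By (3) and Lemma 1,

$$H_{j+1}\le H_j+CM^{-2}t^{-2}(H_j+t^s)=H_j+\frac CM(H_j+t^s).$$

Hence $H_M+t^s\le2(1+C/M)^Mt^s\le2e^CM^{-s/2}$. *Q.E.D.*

Let $a_1,\dots,a_r$ solve the Vandermonde system

$$\sum_la_l=1,\qquad\sum_la_ll^{-j}=0\quad(1\le j<r),$$

and put $a=\sum|a_l|$. Then $\sum_la_l\pi(1/(lN))=\pi(0)$ for every polynomial $\pi$ of degree less than $r$. Given $f\in\mathscr F_s$, a mesh $P$ and an integer $N\ge16$, put $d=rN$ and

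$$\Phi_P^f(x,\sigma)=\sum_{l=1}^ra_l\,f\Big(\frac1{lN}\sum_{i\le lN}\sigma_ie_P(x_i)\Big),\qquad x\in X^d,\ \sigma\in\{0,1\}^d. \tag{4}$$

Clearly $|\Phi_P^f|\le a$.

For $u\in I$ write $u^{[1]}=u$ and $u^{[0]}=1-u$. Take independent pairs $(x_i,\sigma_i)$, where $x_i$ has law $\mu$ and, given $x_i$, $\sigma_i=1$ with probability $u(x_i)$. Then $\xi_i=\sigma_ie_P(x_i)$ has mean $u_P$. Lemma 2 with $M=N,2N,\dots,rN$ gives

$$\Big|f(u_P)-\sum_\sigma\int\Phi_P^f(x,\sigma)\prod_{i=1}^du^{[\sigma_i]}(x_i)\,d\mu^d(x)\Big|\le CN^{-\theta},\qquad u\in I. \tag{5}$$

Both upper bounds of this paper rest on (5). In the next lemma a box is a product of $d$ measurable sets.

**LEMMA 3** [10]. *For $w\in L_2(\mu^d)$ and an integer $J\ge1$, there is a linear combination $w'$ of at most $J$ characteristic functions of boxes such that*

$$|\langle w-w',u_1\otimes\dots\otimes u_d\rangle|\le\|w\|_2/\sqrt J\qquad\text{for all }u_1,\dots,u_d\in I.$$

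PROOF. Start with the residual $w$. If its integral over some box exceeds $\|w\|_2/\sqrt J$ in absolute value, subtract its orthogonal projection on the characteristic function of that box. The squared norm falls by more than $\|w\|_2^2/J$, so the process stops within $J$ steps. The bound passes from boxes to products because $u_i=\int_0^1\chi_{\{u_i>t\}}\,dt$. *Q.E.D.*

For the lower bounds, fix a smooth $\psi:R\to[0,1]$ with $\psi(0)=1$ and $\psi(t)=0$ for $|t|\ge2^{-10}$.

**LEMMA 4.** *There is $c_0=c_0(s)\in(0,1]$ with the following property. Let $B_1,\dots,B_\nu$ be disjoint sets, each of measure at least $1/(2\nu)$. Then there are a family $\mathscr C$ of at least $e^{\nu/8}$ unions of the $B_j$, and functionals $\phi_S:L_1\to[0,1]$, $S\in\mathscr C$, such that*

(i) *$\phi_S(u)$ depends only on the integrals $\int_{B_j}u$, $\phi_S(\chi_S)=1$, and the closed supports of the $\phi_S$ are disjoint;*

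(ii) *whenever $|b_S|\le1$ and $\|v_S\|_\infty\le1$, the functional*

$$u\mapsto c_0\nu^{-\theta}\sum_{S\in\mathscr C}\phi_S(u)\big(b_S+\langle v_S,u\rangle\big)$$

*belongs to $\mathscr F_s$.*

PROOF. Take a maximal family $\mathscr C$ of unions, any two of which differ on more than $\nu/4$ of the $B_j$. By (H), the proportion of unions differing from a given one on at most $\nu/4$ of them is at most $e^{-\nu/8}$. Hence $|\mathscr C|\ge e^{\nu/8}$.

Put $\kappa=\min(s,2)$, so that $s(1-1/\kappa)=\theta$. Define $Z:L_1\to\ell_\kappa^\nu$ by

$$Zu=\nu^{1-1/\kappa}\Big(\int_{B_j}u\Big)_{j\le\nu}.$$

Then $\|Z\|\le\nu^{\theta/s}$. For distinct $S,S'\in\mathscr C$,

$$\|Z\chi_S-Z\chi_{S'}\|_\kappa\ge\nu^{1-1/\kappa}(\nu/4)^{1/\kappa}(2\nu)^{-1}\ge1/8 .$$

The function $\beta(z)=\psi(\|z\|_\kappa^\kappa)$ is supported in the ball of radius $1/32$. So $\phi_S(u)=\beta(Zu-Z\chi_S)$ satisfies (i).

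The derivatives of $\beta$ up to order $r$, and the $\alpha$-Hölder constant of the last, are bounded independently of $\nu$. For $\kappa=2$ this is clear. For $\kappa=s<2$, use

$$\big|\,|x|^{s-1}\operatorname{sgn}x-|y|^{s-1}\operatorname{sgn}y\,\big|\le2|x-y|^{s-1}.$$

It shows that the derivative of $\|z\|_s^s$ is $(s-1)$-Hölder from $\ell_s^\nu$ to its dual, with constant $2s$.

By the chain and product rules, the corresponding bounds for $\phi_S(u)(b_S+\langle v_S,u\rangle)$ on $U$ are at most $C\nu^\theta$. In the sum over $S$, at most one term contributes at any point, and at most two contribute to a difference. This proves (ii). *Q.E.D.*

**THEOREM 1** (Finite Reduction). *Let $s>1$ and $k\ge2$.*

(a) *For every $f\in\mathscr F_s$ there are $A_1,\dots,A_k\in\mathscr A$ and a polynomial $h$ of degree at most $C\log k$ such that*

$$\Big|f(u)-h\Big(\int_{A_1}u,\dots,\int_{A_k}u\Big)\Big|\le C(\log k)^{-\theta}\qquad\text{for all }u\in I.$$

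(b) *There is $f\in\mathscr F_s$ such that, for all $v_1,\dots,v_k\in L_1$ and every function $h:R^k\to R$,*

$$\sup_{\Omega\in\mathscr A}\Big|f(\chi_\Omega)-h\Big(\int_\Omega v_1,\dots,\int_\Omega v_k\Big)\Big|\ge c(\log k)^{-\theta}.$$

PROOF. (a) Fix $N\ge16$. Along a subsequence of the dyadic meshes, each of the $2^d$ functions $\Phi_P^f(\cdot,\sigma)$ converges weakly in $L_2(\mu^d)$ to some $w_\sigma$ with $\|w_\sigma\|_2\le a$. Passing to the limit in (5), we obtain

$$\Big|f(u)-\sum_\sigma\langle w_\sigma,u^{[\sigma_1]}\otimes\dots\otimes u^{[\sigma_d]}\rangle\Big|\le CN^{-\theta},\qquad u\in I.$$

Replace each $w_\sigma$ by the function $w'_\sigma$ of Lemma 3, with $J=\lceil4^dN^{2\theta}\rceil$. This adds at most $2^da/\sqrt J\le aN^{-\theta}$ to the error.

The new sum is a polynomial of degree at most $d$ in the integrals of $u$ over the sides of the boxes. There are at most $d2^dJ\le e^{C_1N}$ sides, where $C_1$ depends only on $s$. Take $N=\lfloor(\log k)/C_1\rfloor$. If this is less than 16, take $h=0$ and enlarge $C$.

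(b) Split $X$ into halves $X'$ and $X''$. Put $M=16k$ and $\nu=\lceil8\log M\rceil$. Apply Lemma 4 to a division of $X'$ into $\nu$ equal parts, and pick distinct $S_1,\dots,S_M\in\mathscr C$.

Divide $X''$ into $2^M$ equal parts, indexed by the vectors in $\{-1,1\}^M$. Let $(\omega_1,\dots,\omega_M)$ equal the indexing vector on each part, and vanish on $X'$. By Lemma 4,

$$f(u)=c_0\nu^{-\theta}\sum_{i\le M}\phi_{S_i}(u)\langle\omega_i,u\rangle$$

belongs to $\mathscr F_s$.

Let $Y\subset L_1(X'')$ be spanned by the restrictions of $v_1,\dots,v_k$. We claim that some $\omega_i$ has distance at least $1/64$ from $Y$. Otherwise there are $y_i\in Y$ with

$$\int_{X''}\sum_i|\omega_i-y_i|<M/64.$$

Then $\sum_i|\omega_i(x)-y_i(x)|\le k$ on more than half of $X''$. So at least $2^{M-1}$ subsets of $\{1,\dots,M\}$ differ in at most $k$ places from a set of the form $\{i:y_i(x)>0\}$. The vectors $(y_i(x))_i$ lie in one subspace of dimension at most $k$. Hence (S) gives

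$$2^{16k-1}\le(16e)^{2k}<2^{11k},$$

which is false. This proves the claim.

For such an $i$, the Hahn–Banach theorem provides $\varphi\in L_\infty(X'')$ which annihilates $Y$, with $|\varphi|\le1$ and $\langle\omega_i,\varphi\rangle\ge1/64$. By (L) on $X''$, there are $\Omega^\pm\subset X''$ whose characteristic functions have the same integrals against $v_1,\dots,v_k,\omega_i$ as $(1\pm\varphi)/2$.

The two sets $S_i\cup\Omega^\pm$ give the same arguments to $h$, while their $f$-values differ by at least $c_0\nu^{-\theta}/64$. Since $\nu\le C\log k$, (b) follows. *Q.E.D.*

**REMARKS.** (i) Apply (a) to each function in (1), and let $A_j$ run through all the resulting sets. The vectors $(\mu(\Omega\cap A_j))_j$, $\Omega\in\mathscr A$, fill a polytope. Thus, after its data are changed by at most $\varepsilon\in(0,1)$, a problem (1) with data from $\mathscr F_s$ is a polynomial program over a polytope of dimension at most $(m+1)\exp(C\varepsilon^{-1/\theta})$.

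(ii) By (a), $f$ is $w^*$-continuous on $I$. For these set functions, the limit in Lemma 3 of [7] therefore exists and equals the value of $f$ at the corresponding convex combination of $\chi_{\Omega_0}$ and $\chi_\Omega$.

(iii) Second differentiability on $\mathscr A$ alone does not suffice. Let $R_1,R_2,\dots$ be independent sets of measure $1/2$, and put

$$F(\Omega)=\sum_j\psi(\rho(\Omega,R_j)).$$

On a $\rho$-ball of radius $1/8$ at most one term is nonzero. Moreover $\rho(\Omega,R_j)=\frac12+\langle1-2\chi_{R_j},\chi_\Omega\rangle$ is affine in $\chi_\Omega$. So $F$ is twice differentiable in the sense of [7], with uniformly bounded derivatives and a uniform remainder $O(\rho^3)$.

However, $F(R_j)=1$ and $F(X\setminus R_j)=0$, while both sequences of characteristic functions tend $w^*$ to $1/2$. Every model (2) with continuous $h$ thus has uniform error at least $1/2$. Since $F$ is Lipschitz, it has a Lipschitz extension to $L_1$. This also rules out $s=1$.

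(iv) The space $L_1$ cannot be replaced by $L_p$ with $p>1$. By Khintchine's inequality and duality, $\sum_j\langle1-2\chi_{R_j},u\rangle^2$ is a bounded quadratic form on each such space. It equals $1/4$ at $R_j$ and $0$ at $R_j\Delta R_{j+1}$, and again both sequences tend $w^*$ to $1/2$.

## 3. The cost of global optimality

We now suppose that $F(\Omega)=f_0(\chi_\Omega)$ and $G_i(\Omega)=f_i(\chi_\Omega)$, with $f_0,\dots,f_m\in\mathscr F_s$. An *evaluation* gives the numbers $f_0(u),\dots,f_m(u)$ at one point $u\in U$. On a mesh with $n$ cells, (1) is a nonlinear 0–1 program in $n$ variables.

Theorem 1 does not say how to find the sets $A_j$, so we work directly with (5). The next lemma adapts the method of Goldreich, Goldwasser and Ron [11], in which the labels of a sample are guessed block by block. The constraints are handled by Blackwell's approachability argument [3]. We give the proof because polynomial dependence on $d$ is essential here.

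Let $\Psi:X^d\times\{0,1\}^d\to R^{m+1}$ depend on each $x_j$ only through its cell in $P$, and let its Euclidean norm satisfy $|\Psi|\le1$. Write $\chi_\Omega(x)=(\chi_\Omega(x_1),\dots,\chi_\Omega(x_d))$ and

$$p(\Omega)=\int\Psi(x,\chi_\Omega(x))\,d\mu^d(x).$$

A *table* is the list of the $2^d$ values $\Psi(x,\cdot)$ for one $x$.

**LEMMA 5.** *Let $0<\delta<1$ and $\Lambda=(2d(m+1)/\delta)^{C_0}$, where $C_0$ is a suitable absolute constant. There is a randomized procedure which reads at most $\Lambda$ tables and produces rules defining a finite family $\mathscr K\subset\mathscr A_P$, together with vectors $\hat p(\Omega)$, $\Omega\in\mathscr K$. Applying the rules to any given cell takes at most $\Lambda$ further tables. For each fixed $\Omega^*\in\mathscr A_P$, with probability at least $4/5$ both of the following hold:*

(i) *some $\Omega\in\mathscr K$ satisfies $p_i(\Omega)\le p_i(\Omega^*)+\delta$ for $i=0,\dots,m$;*

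(ii) *$|\hat p_i(\Omega)-p_i(\Omega)|\le\delta$ for all $\Omega\in\mathscr K$ and all $i$.*

PROOF. Let a superscript $j\to y$ mean that the $j$th coordinate is replaced by $y$. Put

$$\gamma(y;x,\sigma)=\sum_{j=1}^d\big[\Psi(x^{j\to y},\sigma^{j\to1})-\Psi(x^{j\to y},\sigma^{j\to0})\big],$$

$$\Gamma_\Omega(y)=\int\gamma(y;x,\chi_\Omega(x))\,d\mu^d(x).$$

Then $|\gamma|\le2d$. With $\rho=\rho(\Omega,\Omega')$ we have

$$|p(\Omega')-p(\Omega)|\le2d\rho,\qquad\Big|p(\Omega')-p(\Omega)-\int\Gamma_\Omega\,(\chi_{\Omega'}-\chi_\Omega)\,d\mu\Big|\le2d^2\rho^2. \tag{6}$$

To see this, change the labels $\chi_\Omega(x_j)$ to $\chi_{\Omega'}(x_j)$ one at a time. The $j$th increment has norm at most 2, and vanishes unless $x_j\in\Omega\Delta\Omega'$. This gives the first bound. The increment differs from the effect of changing only the $j$th label by at most 4, and only if $x_j$ and an earlier $x_i$ both lie in $\Omega\Delta\Omega'$. That event has probability at most $(j-1)\rho^2$. Summing over $j$ gives the second bound.

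*The family.* Put $T=\lceil720d^2/\delta^2\rceil$. If $n<T$, take $\mathscr K=\mathscr A_P$, so that (i) is trivial.

Otherwise group the cells into blocks $B_1,\dots,B_T$ of measure at most $2/T$. Choose a $1/T$-net $\mathscr W$ in the closed ball of radius 2 in $R^{m+1}$, with at most $(5T)^{m+1}$ points. For each $t$, independently, draw a list $\mathscr S_t$ of $T^2$ independent points of $X^d$ with law $\mu^d$. A labelling $\lambda$ assigns an element $\lambda(x)$ of $\{0,1\}^d$ to each entry $x$ of the list. Put

$$\hat\Gamma_{t,\lambda}(y)=T^{-2}\sum_{x\in\mathscr S_t}\gamma(y;x,\lambda(x)).$$

Let $\mathscr K$ consist of the sets

$$\bigcup_{t\le T}\{y\in B_t:\ w_t\cdot\hat\Gamma_{t,\lambda_t}(y)<0\}, \tag{7}$$

for all labellings $\lambda_t$ and all $w_t\in\mathscr W$. In either case

$$|\mathscr K|\le K:=\big(2^{dT^2}(5T)^{m+1}\big)^T.$$

For a given $y$, membership in all the sets (7) is decided by the same $dT^2$ tables.

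*Proof of* (i) *for $n\ge T$.* Define sets $\Omega_t$ recursively, starting from $\Omega_0=\Omega^*$. Let $b_t$ be the componentwise positive part of $p(\Omega_t)-p(\Omega^*)$, so that $b_0=0$ and $|b_t|\le2$. To obtain $\Omega_t$, replace the part of $\Omega_{t-1}$ in $B_t$ by the $t$th set in (7). Here we take $\lambda_t(x)=\chi_{\Omega_{t-1}}(x)$, and $w_t$ is the first point of $\mathscr W$ within $1/T$ of $b_{t-1}$. Then $\Omega_T\in\mathscr K$.

The set $\Omega_{t-1}$ is independent of $\mathscr S_t$. Given the earlier lists, $\hat\Gamma_{t,\lambda_t}(y)$ is therefore an average of $T^2$ independent vectors of norm at most $2d$ and mean $\Gamma_{\Omega_{t-1}}(y)$. Its expected distance from that mean is at most $2d/T$. By the choice made in (7),

$$w_t\cdot\int\hat\Gamma_{t,\lambda_t}\,(\chi_{\Omega_t}-\chi_{\Omega_{t-1}})\,d\mu\le0.$$

Put $\Delta_t=p(\Omega_t)-p(\Omega_{t-1})$. From (6) we obtain $|\Delta_t|\le4d/T$ and

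$$E(w_t\cdot\Delta_t)\le2\Big(\frac2T\cdot\frac{2d}T+\frac{8d^2}{T^2}\Big)\le\frac{24d^2}{T^2}.$$

Hence $E(b_{t-1}\cdot\Delta_t)\le28d^2/T^2$. Since $|b_t|\le|b_{t-1}+\Delta_t|$,

$$E|b_t|^2\le E|b_{t-1}|^2+72d^2/T^2 .$$

Thus $E|b_T|^2\le72d^2/T\le\delta^2/10$, and (i) fails with probability at most $1/10$.

*Proof of* (ii). Draw

$$Q=\lceil2\delta^{-2}\log(20(m+1)K)\rceil$$

new independent points $x\in X^d$. Let $\hat p(\Omega)$ be the average of $\Psi(x,\chi_\Omega(x))$ over them. By (H) and a union bound, (ii) fails with probability at most $1/10$.

All these averages are determined by $Q(1+d^2T^2)$ tables. This number is at most $\Lambda$ when $C_0$ is large enough. *Q.E.D.*

**THEOREM 2** (Global Solution). *Let $s>1$, $f_0,\dots,f_m\in\mathscr F_s$ and $0<\varepsilon<1$. Let $P$ be any mesh for which*

$$V_P=\min\{F(\Omega):\ \Omega\in\mathscr A_P,\ G_i(\Omega)\le\varepsilon,\ i=1,\dots,m\}$$

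*is a minimum over a nonempty family. Put*

$$q=(m+1)^C\exp(C\varepsilon^{-1/\theta}).$$

*There is a randomized method, depending only on $s,m,\varepsilon$ and $P$, which makes at most $q$ evaluations and, with probability at least $4/5$, returns a number $\hat V$ and a rule defining a set $\hat\Omega\in\mathscr A_P$ such that*

$$F(\hat\Omega)\le\hat V\le V_P+\varepsilon,\qquad G_i(\hat\Omega)\le2\varepsilon,\quad i=1,\dots,m.$$

*The rule decides whether any given cell belongs to $\hat\Omega$ with at most $q$ further evaluations.*

PROOF. Put $\eta=\varepsilon/5$. Choose $N$ with $16\le N\le C\varepsilon^{-1/\theta}$ so that the right side of (5) is at most $\eta$. Let $L=a\sqrt{m+1}$, and apply Lemma 5 with

$$d=rN,\qquad\Psi=L^{-1}(\Phi_P^{f_0},\dots,\Phi_P^{f_m}),\qquad\delta=\eta/L .$$

For $\Omega\in\mathscr A_P$ we have $(\chi_\Omega)_P=\chi_\Omega$, so (5) gives $|f_i(\chi_\Omega)-Lp_i(\Omega)|\le\eta$.

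Let $\Omega^*$ attain $V_P$, and suppose that (i) and (ii) of Lemma 5 hold. The estimates $\hat f_i=L\hat p_i$ then satisfy

$$|\hat f_i(\Omega)-f_i(\chi_\Omega)|\le2\eta\qquad\text{for all }\Omega\in\mathscr K.$$

Moreover some $\Omega\in\mathscr K$ has $\hat f_i(\Omega)\le f_i(\chi_{\Omega^*})+3\eta$ for every $i$.

Let $\hat\Omega$ minimize $\hat f_0$ among the members of $\mathscr K$ with $\hat f_i\le\varepsilon+3\eta$ for $i\ge1$, and put $\hat V=\hat f_0(\hat\Omega)+2\eta$. Then

$$F(\hat\Omega)\le\hat V\le V_P+5\eta,\qquad G_i(\hat\Omega)\le\varepsilon+5\eta,$$

as required. By (4), one table costs at most $r2^{rN}$ evaluations, and $r2^{rN}\Lambda\le q$ for a suitable $C$. *Q.E.D.*

If (1) is feasible, then $V_P$ is at most the infimum in (1) plus $\varepsilon$ for all sufficiently fine dyadic meshes. This follows by approximating a nearly optimal set by unions of cells. How fine the mesh must be depends on the problem, but $q$ does not. Listing all the cells of $\hat\Omega$ takes at most $nq$ further evaluations. Only evaluations are counted here. The search through $\mathscr K$ is exponential in a power of $(m+1)/\varepsilon$, with a bound which is again independent of $n$.

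The last theorem shows that the exponent in Theorem 2 is exact, and that evaluations outside $I$ cannot be avoided. Its proof is the familiar hidden bump argument [17], applied to the functionals of Lemma 4.

**THEOREM 3** (Lower Bounds). *For each $s>1$ there is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and let $P$ have $n$ cells. Suppose that a randomized method finds $\min_{\Omega\in\mathscr A_P}f(\chi_\Omega)$ within $\varepsilon$, with probability at least $2/3$, for every $f\in\mathscr F_s$. Suppose that it uses at most $q$ adaptively chosen points, at each of which it is told $f$ and its derivatives.*

(a) *If $n\ge\varepsilon^{-1/\theta}$, then $q\ge\frac13\exp(c\,\varepsilon^{-1/\theta})$.*

(b) *If the points always lie in $I$, then $q\ge\frac13e^{n/8}$.*

PROOF. Suppose that a finitely valued random $f\in\mathscr F_s$ has two properties. Its minimum on $\mathscr A_P$ is always at most $-3\varepsilon$. For each permitted point $u$, it vanishes near $u$ with probability at least $1-\zeta$.

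Run the method on the zero functional and on $f$, with the same internal random choices. The points used in the first run are independent of $f$, so the runs coincide with probability at least $1-q\zeta$. Both answers are correct with probability at least $1/3$, and in that event they differ. Hence $q\ge1/(3\zeta)$.

(a) Assume $\varepsilon\le c_0/3$, and put $\nu=\lfloor(c_0/(3\varepsilon))^{1/\theta}\rfloor$, so that $1\le\nu\le n$. Form $\nu$ disjoint blocks of $\lfloor n/\nu\rfloor$ cells each, and apply Lemma 4. Take $f=-c_0\nu^{-\theta}\phi_S$, with $S$ uniformly distributed in $\mathscr C$. Then $f(\chi_S)\le-3\varepsilon$. Since the supports are disjoint, we may take $\zeta=e^{-\nu/8}$.

(b) Let $S$ be uniformly distributed in $\mathscr A_P$, and put

$$f(u)=-c_1\psi\big(1-\langle2\chi_S-1,\,2u-1\rangle\big),$$

where $c_1=c_1(s)>0$ is small enough that $f\in\mathscr F_s$. Then $f(\chi_S)=-c_1$.

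For fixed $u\in I$, the pairing is an average of $n$ independent variables with mean zero and values in $[-1,1]$. By (H) it is less than $1/2$ with probability at least $1-e^{-n/8}$, and then $f$ vanishes near $u$. So we may take $\zeta=e^{-n/8}$.

Both parts hold with $\varepsilon_0=\min(c_0,c_1)/3$. *Q.E.D.*
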